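# Two settings in which partial enumeration is optimal for congruency constrained submodular minimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular function on $n$ elements can be minimised subject to $k$ congruency constraints on cardinalities, with a prime power modulus $m$, by $O(n^{2k(m-1)})$ minimisations over sublattices. For fixed $k$ and $m$, we prove that this number is optimal up to a constant factor in two settings.

In the first, the constraints count the pairs of a fixed matching that lie in the solution, instead of single elements. Partial enumeration extends to this problem with the same bound. We show that every algorithm, even an adaptive and randomised one, needs $\Omega(n^{2k(m-1)})$ lattice minimisations or value queries. In the second, the constraints are the original ones, and the sublattices are arbitrary but must be chosen before any answer is seen, as in partial enumeration.

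For adaptive algorithms and the original constraints, we prove the lower bound $\Omega(n^{k(m-1)})$ and leave the remaining gap open.

## 1 Introduction

We first recall the algorithm whose limits we study, then fix the model of computation and state our results. Throughout, $V$ is a set of $n$ elements, $m\ge 2$ and $k\ge1$ are integers, and
$$d:=k(m-1).$$
Constants in asymptotic notation may depend on $m$, $k$ and the rank $\ell$ defined below.

### 1.1 Congruency constraints and prior results

A *lattice* is a non-empty family $\mathcal L\subseteq 2^V$ closed under union and intersection. A function $f\colon\mathcal L\to\mathbb Z$ is *submodular* if $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T\in\mathcal L$. In *generalised congruency constrained submodular minimisation* (GCSM), one minimises such a function over
$$\mathcal F=\{S\in\mathcal L\mid \forall i\in[k]\colon |S\cap S_i|\equiv r_i \pmod m\}.$$
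The case $k=1$, $S_1=V$ is called CSM. Our starting point is the main result of the thesis [1], published by Nägele, Sudakov and Zenklusen [2].

**Theorem 1.1** ([1, 2]). *If $m$ is a prime power, then $O(n^{2d})$ minimisations of $f$ over sublattices of $\mathcal L$ suffice to solve a GCSM problem.*

The algorithm is *partial enumeration of order $d$*. It minimises $f$ over
$$\mathcal L_{AB}=\{S\in\mathcal L\mid A\subseteq S\subseteq V\setminus B\}$$
for all $A,B$ of size at most $d$. It goes back to Goemans and Ramakrishnan [3], and Mizutani [4] recently applied it to complements of hierarchical lattices.

The order cannot be lowered ([1, Proposition 3.19], [2, Section 6]). This does not exclude a better choice of sublattices, and there are reasons to doubt the factor 2 in the exponent. Benczúr and Fülöp [5] saved a factor $n$ over [3] for minimum directed odd cuts. Brakensiek, Gopi and Guruswami [6] solve Horn satisfiability under a prime power congruency in time $n^{m+O(1)}$, using the same set systems as [2] but guessing on one side only.

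As noted in [2], a result of Svitkina and Fleischer [7] rules out polynomial algorithms when $m\ge n^{\varepsilon}$. For constant $m$, we know of no earlier lower bound of the form $n^{\Omega(m)}$ for unrestricted CSM algorithms.

### 1.2 Counting lattice minimisations

We count the same operations as Theorem 1.1, and allow them to return more information.

**Definition 1.2.** A *call* consists of a sublattice $\mathcal M\subseteq\mathcal L$. Its answer is the minimum of $f$ over $\mathcal M$ together with the family of all minimisers.

An *algorithm for $\mathcal F$* knows $\mathcal L$ and $\mathcal F$, accesses $f$ only through calls, and may use randomness and unlimited computation. For every submodular $f$, it must return a minimiser over $\mathcal F$ with probability at least $2/3$. It is *non-adaptive* if it chooses all calls before receiving any answer.

We count calls in the worst case. A value query is a call with $|\mathcal M|=1$, so all our lower bounds also hold for value queries.

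### 1.3 Our results

We place GCSM in a slightly larger class of problems.

> **Edge congruency constrained submodular minimisation (ECSM).** Let $\mathcal E_1,\dots,\mathcal E_k$ be multisets of non-empty subsets of $V$, called *edges*, and let $e_i(S)$ be the number of edges of $\mathcal E_i$ contained in $S$. Minimise a submodular function $f\colon\mathcal L\to\mathbb Z$ over
> $$\mathcal F=\{S\in\mathcal L\mid\forall i\in[k]\colon e_i(S)\equiv r_i\pmod m\}.$$

The problem has *rank* $\ell$ if all edges have at most $\ell$ elements. GCSM problems have rank 1 and at most $kn$ edges. The proof of Theorem 1.1 adapts as follows.

**Theorem 1.3.** *If $m$ is a prime power, an ECSM problem of rank $\ell$ with $N\ge1$ edges in total can be solved deterministically by $O(N^{2d})$ non-adaptive calls.*

In particular, the bound $O(n^{2d})$ survives if the constraints count disjoint pairs instead of elements. Our main result shows that no algorithm can then do better.

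**Theorem 1.4.** *Let $m\ge2$, $k\ge1$ and $\mathcal L=2^V$.*

1. *For $n\ge4dm$, there is an ECSM family whose edges are pairwise disjoint sets of size two, and for which every algorithm needs at least $\frac23\lfloor n/(4dm)\rfloor^{2d}-1$ calls.*
2. *For every $\ell\ge2$, there is an ECSM family of rank $\ell$ with $O(n^{\ell-1})$ edges for which every algorithm needs $\Omega(n^{2(\ell-1)d})$ calls.*

For the original constraints, Theorem 1.1 is optimal among non-adaptive algorithms, and adaptivity can at best halve the exponent.

**Theorem 1.5.** *Let $m\ge2$, $k\ge1$ and $\mathcal L=2^V$. Partition $V$ into sets $S_1,\dots,S_k$ of size at least $\lfloor n/k\rfloor$, and let $\mathcal F$ be the GCSM family with $r_1=\dots=r_k=m-1$.*

1. *Every non-adaptive algorithm for $\mathcal F$ needs $\Omega(n^{2d})$ calls.*
2. *Every algorithm for $\mathcal F$ needs $\Omega(n^{d})$ calls.*

For a prime power modulus, the worst-case number of calls is therefore as follows.

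| The constraints count | Non-adaptive | Adaptive |
|---|---|---|
| elements (GCSM) | $\Theta(n^{2d})$ | $\Omega(n^d)$ and $O(n^{2d})$ |
| disjoint pairs | $\Theta(n^{2d})$ | $\Theta(n^{2d})$ |
| $O(n^{\ell-1})$ edges, rank $\ell\ge2$ | $\Theta(n^{2(\ell-1)d})$ | $\Theta(n^{2(\ell-1)d})$ |

The idea behind Theorem 1.4 is to use each congruency twice. One half of the ground set violates the constraints when the solution is too small there, and the other half when it is too large. Each half offers $\Omega(n^d)$ choices in the case of pairs. The two violations can cancel modulo $m$, but we construct a submodular function that makes every cancellation unprofitable.

### 1.4 Organisation of the paper

Section 2 proves Theorem 1.3, and Section 3 collects tools for lower bounds. Theorems 1.4 and 1.5 are proved in Sections 4 and 5. The latter also explains why our method cannot close the gap in the table. Section 6 concludes.

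## 2 Partial enumeration over edges

The argument in this section is that of [1, 2], written in the language of polynomials used in [6]. We only add a record of which guesses it needs.

Let $m$ be a power of the prime $p$. Let $\mathcal D$ be the family of all subsets of unions of at most $d$ edges. Then $\emptyset\in\mathcal D$ and $|\mathcal D|\le2^{\ell d}(N+1)^d$.

**Lemma 2.1.** *There are integers $w_A$ and $w'_B$ and a function*
$$P(S)=\sum_{A\in\mathcal D}w_A\mathbf 1[A\subseteq S]=\sum_{B\in\mathcal D}w'_B\mathbf 1[B\cap S=\emptyset]$$
*such that, modulo $p$, we have $P\equiv1$ on $\mathcal F$ and $P\equiv0$ on $\mathcal L\setminus\mathcal F$.*

*Proof.* Assume $0\le r_i<m$ and put
$$P(S)=\prod_{i=1}^k\binom{e_i(S)+m-1-r_i}{m-1}.$$
By Lucas's theorem, $\binom z{m-1}$ is $1$ modulo $p$ if $z\equiv m-1\pmod m$, and $0$ otherwise. So $P$ has the stated residues.

By Vandermonde's identity, the $i$-th factor is an integer combination of the numbers $\binom{e_i(S)}j$ with $j\le m-1$. Such a number counts the choices of $j$ edges of $\mathcal E_i$ whose union lies in $S$. Multiplying out gives the first expansion. The second follows from $\mathbf 1[A\subseteq S]=\sum_{B\subseteq A}(-1)^{|B|}\mathbf 1[B\cap S=\emptyset]$. ∎

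*Proof of Theorem 1.3.* We call every non-empty $\mathcal L_{AB}$ with $A,B\in\mathcal D$, and return a best feasible set among their inclusion-wise minimal minimisers. Let $S^*$ be a minimal minimiser of $f$ over $\mathcal F$. We show that it is one of the candidates.

*Claim 1: Some $A\in\mathcal D$ with $A\subseteq S^*$ satisfies $f(S)>f(S^*)$ for all $S\in\mathcal L$ with $A\subseteq S\subsetneq S^*$.*

The family $\mathcal K=\{S\in\mathcal L\mid S\subsetneq S^*,\ f(S)\le f(S^*)\}$ is disjoint from $\mathcal F$. Let $M_1,\dots,M_t$ be its maximal members. If $U\in\mathcal K$ and $U\not\subseteq M_i$, then maximality gives $f(U\cup M_i)\ge f(S^*)\ge f(M_i)$, so $f(U\cap M_i)\le f(U)$. By induction, $M_I=\bigcap_{i\in I}M_i$ lies in $\mathcal K$ for every non-empty $I\subseteq[t]$.

If the claim fails, every $A\in\mathcal D$ contained in $S^*$ is contained in some $M_i$. Inclusion-exclusion, applied to each term of the first expansion, then gives
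$$P(S^*)=\sum_{\emptyset\ne I\subseteq[t]}(-1)^{|I|+1}P(M_I)\equiv0\pmod p,$$
contradicting $S^*\in\mathcal F$.

*Claim 2: Some $B\in\mathcal D$ disjoint from $S^*$ satisfies $f(S)\ge f(S^*)$ for all $S\in\mathcal L$ with $S^*\subseteq S\subseteq V\setminus B$.*

The family $\mathcal K'=\{S\in\mathcal L\mid S\supseteq S^*,\ f(S)<f(S^*)\}$ is also disjoint from $\mathcal F$. If $M$ is a minimal member, $U\in\mathcal K'$ and $M\not\subseteq U$, then $f(U\cap M)\ge f(S^*)>f(M)$, so $U\cup M\in\mathcal K'$. Thus all unions of minimal members lie in $\mathcal K'$. If the claim fails, every $B\in\mathcal D$ disjoint from $S^*$ is disjoint from a minimal member. Inclusion-exclusion over these unions, using the second expansion, again gives $P(S^*)\equiv0$.

For these $A,B$ and every $T\in\mathcal L_{AB}$, we obtain
$$f(T)\ge f(T\cap S^*)+f(T\cup S^*)-f(S^*)\ge f(T\cap S^*)\ge f(S^*).$$
The last inequality is strict unless $S^*\subseteq T$. Hence $S^*$ is the minimal minimiser over $\mathcal L_{AB}$. ∎

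## 3 Tools for proving lower bounds

From now on, $\mathcal L=2^V$. We build instances on a convenient sublattice, extend them to $2^V$, and lower the value of one optimal solution. Hiding a single set in this way is a classical device for oracle lower bounds; see for example [8].

**Lemma 3.1.** *Let $\mathcal N\subseteq2^V$ be a lattice that meets $\mathcal F$, and let $f\colon\mathcal N\to\mathbb Z$ be submodular. Let $\mathcal H$ be the family of minimisers of $f$ over $\mathcal F\cap\mathcal N$. Assume that each has cardinality $c_1$ or $c_2$, where $0\le c_1\le c_2\le n$. Then there is a function $g\colon2^V\to2\mathbb Z$ with the following properties.*

1. *$g(S)+g(T)\ge g(S\cap T)+g(S\cup T)+4$ for all incomparable $S,T$.*
2. *For $S,T\in\mathcal N$, $f(S)<f(T)$ implies $g(S)<g(T)$.*
3. *The minimisers of $g$ over $\mathcal F$ are exactly the members of $\mathcal H$.*

*Proof.* Fix an integer $\Lambda>\max f-\min f$, and take the standard extension
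$$\tilde f(S)=\min_{U\in\mathcal N}\big(f(U)+\Lambda\,|S\triangle U|\big).$$
It equals $f$ on $\mathcal N$ and exceeds $\max f$ elsewhere. It is submodular because $f$ is and because, element by element,
$$|S\triangle U|+|S'\triangle U'|\ge|(S\cap S')\triangle(U\cap U')|+|(S\cup S')\triangle(U\cup U')|.$$

Let $\rho(S)=-(|S|-c_1)(|S|-c_2)$. This function vanishes on $\mathcal H$, has absolute value at most $n^2$, and satisfies
$$\rho(S)+\rho(T)-\rho(S\cap T)-\rho(S\cup T)=2\,|S\setminus T|\,|T\setminus S|.$$
Hence $g=2\big((2n^2+1)\tilde f+\rho\big)$ has all three properties. ∎

For $T\in\mathcal H$, let $g_T$ arise from $g$ by decreasing the value at $T$ by one. We say that a lattice $\mathcal M$ *exposes* $T$ if $T$ is a minimiser of $g$ over $\mathcal M$.

**Lemma 3.2.** *The function $g_T$ is submodular, and $T$ is its only minimiser over $\mathcal F$. A call that does not expose $T$ has the same answer for $g_T$ as for $g$.*

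*Proof.* The first sentence follows from properties 1 and 3. If $\mathcal M$ does not expose $T$, then $T\notin\mathcal M$ or $g(T)\ge\min_{\mathcal M}g+2$. In both cases the minimum and the minimisers are unchanged. ∎

**Corollary 3.3.** *If all members of $\mathcal H$ have the same cardinality, then every algorithm for $\mathcal F$ needs at least $\frac23|\mathcal H|-1$ calls.*

*Proof.* By property 1, two minimisers of $g$ over a lattice are comparable. So each call exposes at most one member of $\mathcal H$.

Fix the random choices of an algorithm with $Q$ calls, and run it on $g$. If $T$ is not exposed during this run, the run on $g_T$ is identical. The output is therefore correct for at most $Q+1$ of the inputs $g_T$. Averaging over $T$ and the random choices gives $(Q+1)/|\mathcal H|\ge2/3$. ∎

## 4 Edge congruency constraints

In this section we prove Theorem 1.4. We first reduce it to the existence of lattices on which an edge count detects a cardinality threshold, and then construct such lattices.

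### 4.1 Using each congruency twice

**Definition 4.1.** A *threshold gadget of width $\omega$* consists of a lattice $\mathcal G$ on a set $Z$, a multiset of edges on $Z$, and integers $c^-<c^+$ such that the following hold.

1. Every $S\in\mathcal G$ is *low*, meaning $|S|\le c^-$, or *high*, meaning $|S|\ge c^+$.
2. Modulo $m$, a low set contains $0$ edges and a high set contains $1$ edge.
3. At least $\omega\ge1$ members of $\mathcal G$ have cardinality $c^-$, and at least $\omega$ have cardinality $c^+$.

**Proposition 4.2.** *Given a threshold gadget of width $\omega$ with $2d|Z|\le n$, there is an ECSM family on $2^V$ for which every algorithm needs at least $\frac23\omega^{2d}-1$ calls. Its edges are those of $2d$ disjoint copies of the gadget.*

*Proof.* Place disjoint copies of the gadget on sets $X_1,\dots,X_d,Y_1,\dots,Y_d\subseteq V$. Split $[d]$ into $k$ groups of $m-1$ indices. Let $\mathcal E_i$ consist of the edges on $X_j$ and $Y_j$ for all $j$ in group $i$, and put $r_i=m-1$. This defines $\mathcal F$.

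Let $\mathcal N$ be the lattice of all unions of one member from each copy of $\mathcal G$. For $S\in\mathcal N$, define
$$\xi(S)=\mathbf 1[\text{every }S\cap X_j\text{ is high}],\qquad\eta(S)=\mathbf 1[\text{some }S\cap Y_j\text{ is high}],$$
and call $(\xi(S),\eta(S))$ the *type* of $S$. Both coordinates are non-decreasing in $S$.

*Claim 1: Sets of type $(1,0)$ are feasible, and sets of type $(0,0)$ or $(1,1)$ are infeasible.*

Within group $i$, let $\alpha_i$ count the low sets $S\cap X_j$, and let $\beta_i$ count the high sets $S\cap Y_j$. Then
$$e_i(S)\equiv m-1-\alpha_i+\beta_i\pmod m.$$
As $0\le\alpha_i,\beta_i\le m-1$, the set $S$ is feasible exactly if the vectors $\alpha$ and $\beta$ are equal. The claim follows because $\xi(S)=1$ means $\alpha=0$, and $\eta(S)=0$ means $\beta=0$.

Cancellations thus occur only in type $(0,1)$. To make them unprofitable, define
$$h(S)=\begin{cases}\displaystyle\sum_{j=1}^d\big(|S\cap X_j|-c^+\big)+\sum_{j=1}^d\big(c^--|S\cap Y_j|\big)&\text{if $S$ has type }(1,0),\\ 1&\text{otherwise.}\end{cases}$$
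Note that $0\le h\le n$. This function need not be submodular, and we repair it on the two infeasible types. Put
$$u^+(S)=3^{|S|}\,\mathbf 1[S\text{ has type }(1,1)],\qquad u^-(S)=3^{n-|S|}\,\mathbf 1[S\text{ has type }(0,0)],$$
and let $f=h-2n(u^++u^-)$.

*Claim 2: The function $f$ is submodular on $\mathcal N$.*

Fix incomparable $S,T\in\mathcal N$, and write
$$\Delta\phi=\phi(S)+\phi(T)-\phi(S\cap T)-\phi(S\cup T).$$
If $S\cup T$ has type $(1,1)$, then
$$\Delta u^+\le2\cdot3^{|S\cup T|-1}-3^{|S\cup T|}\le-1.$$
Otherwise, by monotonicity, none of the four sets has type $(1,1)$, and $\Delta u^+=0$. In the same way, $\Delta u^-\le-1$ if $S\cap T$ has type $(0,0)$. Otherwise none of the four sets has that type, and $\Delta u^-=0$.

Since $\Delta h\ge-2n$, we get $\Delta f\ge0$ whenever one of the four sets has type $(0,0)$ or $(1,1)$.

In the remaining case, all four types lie in $\{(1,0),(0,1)\}$. These two vectors are incomparable, while each of the four types is coordinatewise at least that of $S\cap T$. So all four types coincide. On each of these two types, $f=h$ is the restriction of a modular function, and hence $\Delta f=0$. This proves Claim 2.

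By Claim 1, $f=h\ge0$ on $\mathcal F\cap\mathcal N$. The value $0$ is attained exactly by the sets with $|S\cap X_j|=c^+$ and $|S\cap Y_j|=c^-$ for all $j$. There are at least $\omega^{2d}$ such sets. They are feasible and have cardinality $d(c^++c^-)$, so Corollary 3.3 applies. ∎

### 4.2 Construction of threshold gadgets

*Proof of Theorem 1.4, part 1.* Let $q=\lfloor n/(4dm)\rfloor$ and $Z=\{a_1,\dots,a_{mq},b_1,\dots,b_{mq}\}$. The edges are the pairs $\{a_i,b_i\}$. Let $\mathcal G$ consist of the sets
$$S_{u,v}=\{a_i\mid i\le mu+1\}\cup\{b_i\mid i>mv\},\qquad0\le u<q,\quad0\le v\le q.$$
This is a product of two chains, and hence a lattice.

The set $S_{u,v}$ has cardinality $mq+1+m(u-v)$. It contains $m(u-v)+1$ edges if $u\ge v$, and none otherwise. There are $q$ sets with $u=v$ and $q$ sets with $u=v-1$. We thus have a threshold gadget of width $q$, with $c^+=mq+1$ and $c^-=c^+-m$. As $2d|Z|=4dmq\le n$, Proposition 4.2 gives the result. ∎

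*Proof of Theorem 1.4, part 2.* Let $q=\lfloor n/(2d\ell)\rfloor\ge1$ and $Z=[\ell]\times[q]$. For $t\in\{0,\dots,q\}^\ell$, let $S_t=\{(i,j)\in Z\mid j\le t_i\}$. These sets form the lattice $\mathcal G$, and $|S_t|=|t|:=\sum_it_i$. Put $c^+=q$ and $c^-=q-1$. Each of these cardinalities occurs at least $\binom{q+\ell-2}{\ell-1}=\Omega(n^{\ell-1})$ times.

Let $\theta(t)=\mathbf 1[|t|\ge q]$. For $a\in\{0,\dots,q\}^\ell$, define
$$\mu(a)=\sum_{I\subseteq\operatorname{supp}(a)}(-1)^{|I|}\,\theta(a-\chi_I),$$
where $\chi_I$ is the characteristic vector of $I$. Möbius inversion on a product of chains gives $\theta(t)=\sum_{a\le t}\mu(a)$.

Take the edge $\{(i,a_i)\mid i\in\operatorname{supp}(a)\}$ with multiplicity $\mu(a)\bmod m$. It lies in $S_t$ exactly if $a\le t$. So $S_t$ contains $\theta(t)$ edges modulo $m$, and we have a threshold gadget.

If $|a|<q$, all terms of $\mu(a)$ vanish, and if $|a|\ge q+\ell$, they cancel. Hence all edges are non-empty, and there are at most $(m-1)\ell(q+1)^{\ell-1}$ of them. Proposition 4.2 completes the proof. ∎

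**Remark 4.3.** For $m=2$ and $k=1$, part 2 concerns a single parity constraint on a polynomial of degree $\ell$. It shows that $\Omega(n^{2\ell-2})$ calls can be necessary, while Theorem 1.3 shows that $O(n^{2\ell})$ always suffice.

## 5 Congruency constraints on cardinalities

We now prove Theorem 1.5. In Sections 5.1 and 5.2, $\mathcal F$ is the family from that theorem.

### 5.1 Non-adaptive algorithms

An arbitrary lattice can impose many more than $2d$ conditions. We need to know that it then contains few sets. For a lattice $\mathcal M$ and $T\in\mathcal M$, call $v\in V$ *critical* if $T\triangle\{v\}\notin\mathcal M$, and let $\sigma(T)$ be the number of critical elements.

The next lemma is the satisfiability coding lemma of Paturi, Pudlák and Zane [9], specialised to lattices. We include its proof.

**Lemma 5.1.** *Every lattice $\mathcal M\subseteq2^V$ satisfies $\sum_{T\in\mathcal M}2^{\sigma(T)/2}\le2^n$.*

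*Proof.* Let $v$ be critical for $T$. We claim that there is a *witness* $u\in V$, possibly $u=v$, such that no member of $\mathcal M$ agrees with $T\triangle\{v\}$ on $\{u,v\}$. Otherwise, choose such a member $R_u$ for every $u$. If $v\in T$, then $T\setminus\{v\}=T\cap\bigcup_{u\in T}R_u$. If $v\notin T$, then $T\cup\{v\}=T\cup\bigcap_{u\notin T}R_u$. In both cases $T\triangle\{v\}\in\mathcal M$, a contradiction.

Generate a member of $\mathcal M$ by deciding on the elements in a uniformly random order. If only one decision can be extended to a member of $\mathcal M$, that decision is *forced*. Otherwise we toss a fair coin.

On the way to $T$, the decision on a critical element is forced unless its witness comes later. So the expected number of forced decisions is at least $\sigma(T)/2$. By Jensen's inequality, $T$ is generated with probability at least $2^{-n+\sigma(T)/2}$. Summing over $T$ proves the lemma. ∎

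*Proof of Theorem 1.5, part 1.* Let $n$ be large. A *configuration* consists of pairwise disjoint sets $A_1,B_1,C,A_2,B_2$ and a set $T_1\in\mathcal F$ such that

- each of $A_1,B_1,A_2,B_2$ has $m-1$ elements in every part $S_i$;
- $C$ has two elements in every part;
- $T_1$ contains $A_1$ and is disjoint from the other four sets.

Put $T_2=T_1\cup B_1\cup C\cup A_2$. This adds $2m$ elements in each part, so $T_2\in\mathcal F$.

*Step 1: The instance of a configuration.* Let $\mathcal N$ be the union of the four intervals
$$[T_1\setminus A_1,\,T_1],\quad[T_1,\,T_1\cup B_1],\quad[T_2\setminus A_2,\,T_2],\quad[T_2,\,T_2\cup B_2]$$
of $2^V$. Each member of an interval is contained in each member of a later one, so $\mathcal N$ is a lattice.

Any member other than $T_1,T_2$ arises from one of these two sets by only adding or only removing elements, at most $m-1$ per part. Hence $\mathcal F\cap\mathcal N=\{T_1,T_2\}$. The modular function
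$$f(S)=|S\cap(A_1\cup A_2)|-|S\cap(B_1\cup B_2)|$$
has value $d$ on both sets. Lemma 3.1 thus gives a function $g$ with $\mathcal H=\{T_1,T_2\}$.

For $v\in A_j\cup B_j$, the set $T_j\triangle\{v\}$ lies in $\mathcal N$ and has $f$-value $d-1$. So its $g$-value is smaller than that of $T_j$. Consequently, a lattice $\mathcal M$ can expose $T_j$ only if $T_j\in\mathcal M$ and all $2d$ elements of $A_j\cup B_j$ are critical for $T_j$.

*Step 2: For a uniformly random configuration, a fixed lattice exposes $T_j$ with probability $O(n^{-2d})$.* The five disjoint sets can be chosen in $\Omega(n^{4d+2k})$ ways. For each choice there are at least $2^{n-5d-2k}$ sets $T_1$: reserve $m-1$ further elements in every part, decide freely on all remaining elements, and use the reserved ones to correct the residues.

A configuration is determined by $(T_j,A_j,B_j)$ together with the other three sets, for which there are at most $n^{2d+2k}$ choices. So every value of $(T_j,A_j,B_j)$ has probability $O(2^{-n}n^{-2d})$. By Step 1, the probability that $\mathcal M$ exposes $T_j$ is at most
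$$O(2^{-n}n^{-2d})\sum_{T\in\mathcal M}\sigma(T)^{2d}.$$
Since $s^{2d}=O(2^{s/2})$ for $s\ge0$, Lemma 5.1 bounds this by $O(n^{-2d})$.

*Step 3: The lower bound.* Fix the random choices of a non-adaptive algorithm, and thereby its $Q$ calls. Draw a configuration and $j\in\{1,2\}$ uniformly and independently, and give the algorithm the input $g_{T_j}$.

With probability $1-O(Qn^{-2d})$, no call exposes $T_1$ or $T_2$. By Lemma 3.2, the answers then do not depend on $j$, although the unique optimal solution does. The success probability is therefore at most $\frac12+O(Qn^{-2d})$. Averaging over the random choices of the algorithm gives $Q=\Omega(n^{2d})$. ∎

### 5.2 Adaptive algorithms

*Proof of Theorem 1.5, part 2.* The function $f(S)=|S|$ has $\prod_i\binom{|S_i|}{m-1}=\Omega(n^d)$ minimisers over $\mathcal F$, all of cardinality $d$. Apply Corollary 3.3 with $\mathcal N=2^V$. ∎

**Remark 5.2.** The closing problem of [1] asks whether partial enumeration of order $t$ handles every intersection of $t$ parity families. Each condition of the form $|S|\not\equiv r\pmod m$ defines a parity family, and
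$$|S|+1\equiv0\pmod{2^t}\iff\forall j\in[t]\colon\ |S|+1\not\equiv2^{j-1}\pmod{2^j}.$$
By Theorem 1.5 with $k=1$ and $m=2^t$, this intersection requires order at least $2^t-1$, so the answer is negative for $t\ge2$. This also follows from the displayed identity and [1, Proposition 3.19]. Theorem 1.5 adds that every algorithm needs $\Omega(n^{2^t-1})$ calls.

### 5.3 An obstacle to closing the gap

The instances of Section 4 have many more minimal optimal solutions than a GCSM problem can have. This follows from the rank argument of Frankl and Wilson [10].

**Proposition 5.3.** *If $m$ is a prime power, a GCSM problem has at most $\sum_{i\le d}\binom ni$ inclusion-wise minimal optimal solutions.*

*Proof.* Let $S\ne T$ be two of them, and suppose that $S\cap T$ is feasible. As cardinalities are modular, $S\cup T$ is then feasible too. Submodularity shows that $S\cap T$ is optimal, contradicting minimality.

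Let $P$ be as in Lemma 2.1. The matrix with entries $P(S\cap T)$, indexed by the minimal optimal solutions, is therefore the identity modulo $p$. On the other hand,
$$P(S\cap T)=\sum_{A\in\mathcal D}w_A\mathbf 1[A\subseteq S]\,\mathbf 1[A\subseteq T],$$
so its rank is at most $|\mathcal D|\le\sum_{i\le d}\binom ni$. ∎

Corollary 3.3 thus cannot improve the exponent in Theorem 1.5, part 2, for prime power moduli.

## 6 Conclusion

For fixed $k$ and a fixed prime power $m$, the bound $O(n^{2k(m-1)})$ of [1, 2] cannot be improved non-adaptively. It also cannot be improved by any algorithm that still works when the constraints count disjoint pairs. An algorithm for GCSM with asymptotically fewer calls must therefore be adaptive and must use a property of cardinalities that pair counts lack. Modularity is one such property, and Proposition 5.3 shows that it halves the exponent in the number of minimal optimal solutions. We do not know whether it does the same for the number of calls.

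**Open Problem.** Let $m$ be a prime power. Can GCSM problems be solved with $n^{k(m-1)+O(1)}$ adaptive calls, where the constant in the exponent is independent of $k$ and $m$?
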